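\documentclass[DIV12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dom}{\mathrm{dom}}
\newcommand{\pmc}{\mathrm{pmc}}
\newcommand{\Goal}{\mathrm{Goal}()}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\glit}{\mathsf{lit}}
\newcommand{\gin}{\mathsf{in}}
\newcommand{\gsib}{\mathsf{sib}}
\newcommand{\gstep}{\mathsf{step}}
\newcommand{\gtop}{\mathsf{top}}
\newcommand{\gout}{\mathsf{out}}

\title{Evaluating Datalog with Large Rules via Minimal Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amarilli, Bourhis, Monet, and Senellart proved that a stratified
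clique-frontier-guarded Datalog program $P$ with rules of bounded size can be
evaluated on an instance $I$ of bounded treewidth in time $O(|I|\cdot|P|)$.
We prove this bound for rules of any size whose graphs have cliques, minimal
separators, and induced cycles of bounded size, provided that the arity and the
number of unguarded negations per rule stay bounded. Moreover, the bound holds
on every class of instances of bounded expansion. Among classes of rule graphs
closed under induced minors, our condition is also necessary for this
conclusion, assuming the strong exponential time hypothesis and the triangle
detection conjecture. The proof translates each rule to a circuit that
represents all of its minimal triangulations at once.
\end{abstract}

\section{Introduction}

Evaluating a query on a database is intractable in \emph{combined complexity},
that is, when both are part of the input. There are two classical remedies. One
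can limit the shape of the \emph{query}, as in Yannakakis's algorithm for
acyclic conjunctive queries~\cite{Yan}. Or one can limit the shape of the
\emph{instance}, as in Courcelle's theorem for bounded treewidth~\cite{Cou},
which gives linear time in the data but a very high cost in the query.

Amarilli, Bourhis, Monet, and Senellart~\cite{ABMS} combined the two. Their main
theorem concerns \emph{clique-frontier-guarded Datalog} with stratified negation
(CFG-Datalog). It states that a program $P$ of body size $k$ can be evaluated on
an instance $I$ of treewidth $w$ in time $f(k,w)\cdot|I|\cdot|P|$, a bound that
they call \emph{FPT-bilinear}. The program may thus be long, but each rule must
be small. They can rewrite a large conjunctive query into small rules when it
splits along cliques into small pieces, and they show that their automata-based
method does not extend to all queries of bounded treewidth.

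This raises the question that we study: \emph{Which shapes of large rules allow
bilinear evaluation, and on which instances?}

\paragraph{Contributions.}
Our first contribution weakens both hypotheses of the theorem of~\cite{ABMS}.
Call a graph \emph{$k$-compact} if its cliques, minimal separators, and induced
cycles have at most $k$ vertices. Such graphs can be arbitrarily large without
having any clique separator. Consider CFG-Datalog programs of arity at most $k$
in which each rule has a $k$-compact graph and at most $k$ unguarded negated
atoms. These include all programs of body size $k$. We evaluate them in bilinear
time on every class of instances of \emph{bounded expansion}, for example planar
instances or instances of bounded degree, and in time
$O(|I|^{1+\varepsilon}\cdot|P|)$ on every \emph{nowhere dense} class
(Theorem~\ref{thm:main}). On instances of treewidth $w$, the coefficient of
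$|I|\cdot|P|$ is polynomial in $w$ for fixed $k$.

Our second contribution is a classification of the classes of rule graphs that
are closed under induced minors (Theorem~\ref{thm:class}). Under the strong
exponential time hypothesis (SETH) and the triangle detection conjecture, such a
class allows bilinear evaluation on all classes of bounded expansion exactly
when its graphs are $k$-compact for some $k$. The boundary is the same for
bounded treewidth, under SETH and a hypothesis on finding cliques. If we ask
only for time linear in $|I|$ and polynomial in $|P|$ on instances of bounded
treewidth, then long induced cycles become harmless, and under SETH the two
remaining conditions are necessary.

Our third contribution is the method. We do not choose one tree decomposition
per rule. We show that every \emph{match} of a rule has its own minimal
triangulation whose bags are mapped into small sets of elements, computed in
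advance from the instance. We also show that the minimal triangulations of a
compact graph use only linearly many distinct bags in total, so that one circuit
of bilinear size can try them all. When all negations are guarded, this gives
provenance cycluits within the same time bounds (Theorem~\ref{thm:prov}). For
unguarded negations we obtain evaluation only.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:existing} reviews
earlier work. Section~\ref{sec:graphs} studies the graphs of our rules.
Section~\ref{sec:main} states the main theorem and proves the lower bounds. We
translate rules to circuits in Section~\ref{sec:translation}, and use the
circuits to prove the upper bounds in Section~\ref{sec:eval}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Instances.}
We fix a relational signature $\sigma$. An \emph{instance} $I$ is a finite set of
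facts over $\sigma$, $|I|$ is their number, and $\dom(I)$ is the set of elements
that occur in them. Input instances are nonempty and have
$\dom(I)=\{1,\dots,n\}$, so $n=O(|I|)$. The \emph{Gaifman graph} $G_I$ joins two
distinct elements when they share a fact, and graph notions applied to $I$ refer
to $G_I$. Algorithms are deterministic and run on a word RAM.

\paragraph{Datalog.}
A \emph{rule} $\rho$ has the form $R(\mathbf x)\leftarrow L_1,\dots,L_p$, where
$R\notin\sigma$ and each \emph{literal} $L_i$ is an atom or a negated atom.
There are no constants, head variables occur in the body, and variables range
over $\dom(I)$. A \emph{match} of $\rho$ in a set of facts $F$ is an assignment
of its variables that makes every $L_i$ true in $F$. A \emph{program} $P$ is a
finite set of rules, of total length $|P|$. Programs are \emph{stratified}: no
relation depends on itself through a negation. The set $P(I)$ is obtained from
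$I$ by taking the least fixpoint of each stratum in turn, and $I\models P$ means
that $\Goal\in P(I)$. The \emph{arity} of $P$ is the largest arity in $\sigma$ or
$P$. Its \emph{body size} is its arity times the largest number of literals in a
body.

The \emph{rule graph} $G_\rho$ has the variables of $\rho$ as vertices, and joins
two distinct variables when they share a \emph{positive} body atom. A literal is
\emph{guarded} if its variables form a clique of $G_\rho$; positive atoms always
are. A program is in \emph{CFG-Datalog}~\cite{ABMS} if the head variables of each
rule $\rho$ form a clique of $G_\rho$. For such programs, induction on
derivations gives:
\begin{equation}\label{eq:clique}
\text{for all $I'\subseteq I$, the elements of each fact of $P(I')$ form a clique of $G_I$.}
\end{equation}

\paragraph{Separators and triangulations.}
In a graph $G$, we write $N(X)$ for the set of vertices outside $X$ with a
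neighbor in $X$, and $N[X]=X\cup N(X)$. A component $D$ of $G-S$ is \emph{full} if
$N(D)=S$. The set $S$, possibly empty, is a \emph{minimal separator} if $G-S$ has
at least two full components. A \emph{hole} is an induced cycle of length at
least four. We write $J(u,v)$ for the set of vertices that lie on induced paths
from $u$ to $v$. An \emph{induced minor} is obtained by deleting vertices and
contracting edges.

A graph is \emph{chordal} if it has no hole. It then has a \emph{clique tree},
i.e., a tree decomposition whose bags are its maximal cliques. A \emph{minimal
triangulation} of $G$ is an inclusion-minimal chordal supergraph on the same
vertices. A \emph{potential maximal clique} (PMC) of $G$ is a maximal clique of
some minimal triangulation, and $\pmc(G)$ is the number of PMCs. The graph
without vertices has the single PMC $\emptyset$.

\begin{theorem}[Bouchitt\'e and Todinca~\cite{BT}]\label{thm:bt}
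A set $\Omega$ of vertices is a PMC of $G$ iff (a)~$G-\Omega$ has no full
component, and (b)~any two nonadjacent vertices of $\Omega$ lie together in
$N(D)$ for some component $D$ of $G-\Omega$.
\end{theorem}

\paragraph{Sparse classes.}
A \emph{depth-$r$ minor} is obtained from a subgraph by contracting disjoint
connected subgraphs of radius at most $r$. A class of graphs has \emph{bounded
expansion} if, for each $r$, its depth-$r$ minors have bounded average degree. It
is \emph{nowhere dense} if, for each $r$, they have bounded clique number. Classes
of bounded treewidth, classes of bounded degree, and classes excluding a minor
have bounded expansion~\cite{NO}.

\section{Earlier Approaches}
\label{sec:existing}

We group earlier results by the part of the input that they restrict, and then
name the sources of our tools.

\subsection{Restricted Queries}

Acyclic conjunctive queries have bilinear complexity on all
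instances~\cite{Yan}. For queries of larger width, the exponent of $|I|$ in the
known bounds grows with the width~\cite{FFG,Marx}. This is also true of recent
bounds for Datalog~\cite{Zhao,Fatt}. Marx's algorithm for bounded submodular
width~\cite{Marx} already uses different decompositions of one query for
different parts of the data, although it is not polynomial in the query.

\subsection{Restricted Instances}

A fixed first-order sentence can be checked in linear time on classes of bounded
expansion~\cite{DKT} and in almost linear time on nowhere dense
classes~\cite{GKS}; see~\cite{DMT} for recent work on dense classes. There are
also data structures that support updates within a fixed sparse Gaifman
graph~\cite{DKT,Tor}. These can supply the facts derived by a small rule one at
a time. For \emph{bounded body size}, the passage from treewidth to sparse
classes is therefore within reach of known tools. However, these tools treat the
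formula, or its number of variables, as a constant, so they give no bilinear
bound for large rules. For fixed patterns, long induced cycles are known to be
the obstacle to counting homomorphisms in linear time on degenerate
graphs~\cite{Bera,PPS}.

\subsection{Restricting Both}

The closest result is the main theorem of~\cite{ABMS}; we know of no later
result that removes its bound on body size. It was preceded by bilinear bounds
for fragments of clique-guarded fixpoint logic~\cite{BG} and for Datalog programs
that read a tree decomposition~\cite{GPW}. Conditions related to ours appear in
query \emph{containment}. Barcel\'o, Romero, and Vardi~\cite{BRV} obtain lower
complexity by restricting how the parts of a query are connected.
Figueira~\cite{Fig} proves a dichotomy for conjunctive regular path queries in
terms of the largest minimal \emph{edge} separator.

\subsection{Tools}

Dynamic programming over PMCs is due to Bouchitt\'e and Todinca~\cite{BT}.
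Graphs with small minimal separators were studied by Skodinis~\cite{Sko}, and
the relation between separators, PMCs, and $K_{2,t}$ induced minors by Dallard,
Milani\v{c}, and \v{S}torgel~\cite{DMS}. Our treatment of unguarded negation
adapts representative families computed by linear algebra~\cite{FLPS}; low-rank
decompositions of negated atoms were used in~\cite{ANOS}. One of our reductions
lists all small cliques of a graph in a word, following~\cite{ABV}.

\section{Rule Graphs with Small Separators}
\label{sec:graphs}

We begin with the conditions that replace the bound on body size. Throughout,
$k\geq2$.

\begin{definition}
A graph is \emph{$k$-slim} if its cliques and minimal separators have at most $k$
vertices. It is \emph{$k$-compact} if, in addition, its holes have at most $k$
vertices.
\end{definition}

\begin{example}
Graphs with at most $k$ vertices are $k$-compact. Cycles of length at least four
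are $2$-slim, but long ones are not $k$-compact. The graph $K_{2,k+1}$ has
treewidth two but is not $k$-slim.

Suppose that $G$ has a tree decomposition with bags of size at most $k$ in which
adjacent bags intersect in cliques, as for the queries of bounded simplicial
width of~\cite{ABMS}. No clique separates a hole, so every hole lies in a bag.
Two vertices of a minimal separator are adjacent or on a common hole, so the
separator lies in a bag by the Helly property of subtrees. Hence $G$ is
$k$-compact.
\end{example}

\begin{example}
Take $m\geq2$ layers of two nonadjacent vertices, with all edges between
consecutive layers. Removing a clique leaves every layer nonempty, so this graph
has no clique separator, and its simplicial width is $2m-1$. Yet it is
$4$-compact. Cliques have at most two vertices. A hole must use both vertices of
some layer, which have the same neighbors, so it has length four. Finally,
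consider two full components of a minimal separator $S$. If one is a single
vertex, then $|S|\leq4$. Otherwise they occupy disjoint, nonconsecutive intervals
of layers, and $S$ lies in a single layer.
\end{example}

Our aim is to prove that compact graphs have linearly many PMCs. We first need
two general lemmas. The second belongs to the theory of~\cite{BT}, and we prove
it in the form that we use.

\begin{lemma}\label{lem:two}
Let $A,B$ be disjoint nonempty connected sets with no edge between them. Then
$N(A)\cap N(B)$ is contained in a minimal separator, and in $J(a,b)$ for all
$a\in A$ and $b\in B$.
\end{lemma}

\begin{proof}
Take an inclusion-minimal set $S$, disjoint from $A\cup B$, such that $A$ and $B$
lie in different components of $G-S$. It contains $N(A)\cap N(B)$, and both
components are full by minimality. For $z\in N(A)\cap N(B)$, a shortest path from
$a$ to $z$ within $A\cup\{z\}$, followed by a shortest path from $z$ to $b$ within
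$B\cup\{z\}$, is an induced path.
\end{proof}

For a PMC $\Omega$, let
$\Delta(\Omega)=\{N(D)\mid D\text{ is a component of }G-\Omega\}$. For
$S\in\Delta(\Omega)$, let
\begin{equation}\label{eq:block}
C(S,\Omega)=(\Omega\setminus S)\ \cup\ \bigcup\{D\mid D\text{ is a component of }
G-\Omega,\ N(D)\not\subseteq S\}.
\end{equation}
We call these sets \emph{blocks}.

\begin{lemma}\label{lem:blocks}
Let $\Omega$ be a maximal clique of a minimal triangulation $H$ of $G$.
\begin{compactenum}[(i)]
\item For $S\in\Delta(\Omega)$, the block $C(S,\Omega)$ is a full component of
$G-S$. The other full components of $G-S$ are exactly the components $D$ of
$G-\Omega$ with $N(D)=S$. In particular, $S$ is a minimal separator.
\item For each component $D$ of $G-\Omega$, there is a maximal clique $\Omega'$
of $H$ with $N(D)\in\Delta(\Omega')$ and $D=C(N(D),\Omega')$.
\end{compactenum}
\end{lemma}

\begin{proof}
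Neighborhoods are taken in $G$. For (i), write $C=C(S,\Omega)$. By
Theorem~\ref{thm:bt}, the set $\Omega\setminus S$ is nonempty, and any
$z\in\Omega\setminus S$ and $y\in\Omega\setminus\{z\}$ are adjacent or have
neighbors in a common component of $G-\Omega$. Such a component is part of $C$.
Hence $C$ is connected and $S\subseteq N(C)$. The remaining vertices of $G-S$
form the components $D$ of $G-\Omega$ with $N(D)\subseteq S$, and each of these is
a component of $G-S$. This proves (i).

For (ii), consider the union of $H[\Omega]$ and the graphs $H[N[D']]$, where $D'$
ranges over the components of $G-\Omega$. It contains $G$, and it is chordal
because it consists of chordal graphs glued along cliques. By minimality it
equals $H$. So every clique of $H$ that meets $D$ lies in $N[D]$.

In a clique tree of $H$, consider the subtree of bags meeting $D$ and, for each
$x\in N(D)$, the subtree of bags containing $x$. These subtrees pairwise
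intersect, so they share a bag $\Omega'$. Thus
$N(D)\subsetneq\Omega'\subseteq N[D]$. The block $C(N(D),\Omega)$ avoids $\Omega'$
and has neighborhood $N(D)$, so it is a component of $G-\Omega'$. Therefore
$N(D)\in\Delta(\Omega')$. By (i), $C(N(D),\Omega')$ is the component of $G-N(D)$
containing $\Omega'\setminus N(D)$, which is $D$.
\end{proof}

The \emph{siblings} of a block $C$ are the other full components of $G-N(C)$. By
Lemma~\ref{lem:blocks}, they are blocks too. We next bound the size of a PMC
(compare~\cite{Sko,DMS}) and locate it near a hole.

\begin{lemma}\label{lem:size}
In a $k$-slim graph, every PMC $\Omega$ has at most $2k$ vertices, so the treewidth
is less than $2k$. If $\Omega$ is not a clique, then
$\Omega\subseteq J(x,y)\cup J(a,b)$ for four distinct vertices $x,y,a,b$ of some
hole.
\end{lemma}

\begin{proof}
We may assume that $\Omega$ is not a clique. By Theorem~\ref{thm:bt}, there is an
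inclusion-minimal family $\mathcal D$ of components of $G-\Omega$ such that every
nonadjacent pair in $\Omega$ lies in the neighborhood of a member. Take
$D\in\mathcal D$ and put $S=N(D)$. By minimality, some nonadjacent pair $x,y\in S$
lies in the neighborhood of no other member.

Let $A$ consist of $x$ and the members of $\mathcal D\setminus\{D\}$ adjacent to
$x$, and define $B$ likewise from $y$. These sets are connected and disjoint,
with no edge between them. Each $z\in\Omega\setminus S$ has a neighbor in $A$:
either it is adjacent to $x$, or the pair $x,z$ lies in the neighborhood of a
member other than $D$. Similarly, $z$ has a neighbor in $B$. By
Lemma~\ref{lem:two}, $\Omega\setminus S$ has at most $k$ vertices and lies in
$J(x,y)$. Since $S$ is a minimal separator, $|\Omega|\leq2k$.

Take shortest paths from $x$ to $y$ through $D$ and through $C(S,\Omega)$.
Together they form a hole. Let $a$ and $b$ be internal vertices of the first and
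the second path. Lemma~\ref{lem:two}, applied to $D$ and $C(S,\Omega)$, gives
$S\subseteq J(a,b)$.
\end{proof}

\begin{lemma}\label{lem:short}
In a $k$-compact graph, let $u\neq v$ lie on a common hole or in a common PMC.
Then every induced path from $u$ to $v$ has length at most $k^2$.
\end{lemma}

\begin{proof}
This is clear if $u,v$ are adjacent. Otherwise they lie in a minimal separator
$S$. For a hole, this follows from Lemma~\ref{lem:two} applied to the interiors of
its two arcs. For a PMC, it follows from Theorem~\ref{thm:bt} and
Lemma~\ref{lem:blocks}(i).

Cut the path at its vertices in $S$, obtaining fewer than $k$ pieces. A piece of
length at least two has nonadjacent ends in $S$, and its interior lies in one
component of $G-S$. A shortest path between its ends through a different, full
component closes it into a hole. So every piece has length at most $k$.
\end{proof}

We can now count the PMCs.

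\begin{proposition}\label{prp:count}
Let $G$ have $m\geq1$ vertices. If $G$ is $k$-slim, then $\pmc(G)\leq(m+1)^{2k}$.
If $G$ is $k$-compact, then $\pmc(G)\leq k^{O(k^3)}\cdot m$.
\end{proposition}

\begin{proof}
The first bound follows from Lemma~\ref{lem:size}. For the second, we first show
that two vertices $u\neq v$ are joined by at most $k^\ell$ induced paths of length
at most $\ell$. Suppose that such a path has reached $x\neq v$. If $x$ is adjacent
to $v$, the next vertex is $v$. Otherwise, let $D$ be the component of $G-N[x]$
containing $v$. All vertices two or more steps after $x$ lie in $D$, so the next
vertex lies in $N(x)\cap N(D)$. By Lemma~\ref{lem:two}, this leaves at most $k$
choices.

Since the treewidth is less than $2k$, we can order the vertices so that each has
fewer than $2k$ earlier neighbors. There are thus at most $2^{2k}m$ nonempty
cliques. A hole is determined by its last vertex, two earlier neighbors of that
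vertex, and an induced path of length at most $k$ between them. So there are at
most $(2k)^2k^km$ holes.

For distinct vertices $u,v$ of a hole, Lemma~\ref{lem:short} and the bound on paths
give $|J(u,v)|\leq(k^2+1)k^{k^2}$. By Lemma~\ref{lem:size}, a PMC that is not a
clique is specified by a hole, four of its vertices, and at most $2k$ vertices
from the union of two such sets. This gives $k^{O(k^3)}$ possibilities per hole.
\end{proof}

We also need to find the PMCs in time proportional to their number.

\begin{proposition}\label{prp:list}
There is a computable function $f$ such that, given $k$ and a $k$-slim graph $G$
with $m$ vertices, we can list in time $f(k)\cdot(m+\pmc(G))$ all PMCs $\Omega$ and
all $S\in\Delta(\Omega)$, together with an identifier of $C(S,\Omega)$. Two blocks
receive the same identifier iff they are equal.
\end{proposition}

\begin{proof}
Flum, Frick, and Grohe~\cite{FFG} compute all answers to a monadic second-order
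formula $\varphi$ on a structure of treewidth $w$ in time linear in the input plus
the output, up to a computable factor depending on $\varphi$ and $w$. Expand $G$ by
the parent relation of a depth-first search forest; this does not change its
treewidth. The first visited vertex of a connected set is an ancestor of all its
other vertices. We identify a block by this vertex and the block's neighborhood.

For $X\subseteq\{1,\dots,2k\}$, let $\varphi_X(z_1,\dots,z_{2k},t)$ say that
$\Omega=\{z_1,\dots,z_{2k}\}$ is a PMC, that $S=\{z_i\mid i\in X\}$ belongs to
$\Delta(\Omega)$, and that $t\in C(S,\Omega)$ is an ancestor of all other vertices
of this block. This is expressible in monadic second-order logic by
Theorem~\ref{thm:bt} and~\eqref{eq:block}. Each PMC contributes at most
$(2k)^{2k}$ answers. We evaluate these formulas and the one defining PMCs, and
remove duplicates by radix sort.
\end{proof}

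\section{CFG-Datalog with Large Rules}
\label{sec:main}

We now transfer our conditions from graphs to programs.

\begin{definition}
A CFG-Datalog program is \emph{$k$-compact} (resp., \emph{$k$-slim}) if its arity is
at most $k$, and each of its rules has a $k$-compact (resp., $k$-slim) rule graph
and at most $k$ unguarded negated atoms.
\end{definition}

There is no limit on the number of variables, positive atoms, or guarded negated
atoms in a rule, nor on recursion or the number of strata. Some limit on
unguarded negations is needed: with the rule $\mathrm{Eq}(x,x)\leftarrow U(x)$, a
conjunction of atoms $\neg\mathrm{Eq}(x_u,x_v)$ expresses $3$-colorability on an
instance with three elements, and its rule graph has no edges.

Every CFG-Datalog program of body size $k$ is $k$-compact. Hence the main theorem
of~\cite{ABMS} is a special case of part~(a) of our main result.

\begin{theorem}\label{thm:main}
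Given $k$, a $k$-compact CFG-Datalog program $P$, and an instance $I$, we can compute
$P(I)$, and so decide whether $I\models P$, within the following time bounds.
\begin{compactenum}[(a)]
\item If $I$ has treewidth $w$, then for a computable function $f$, in time
\[
f(k)\cdot|P|\;+\;2^{O(w)}\cdot|I|\;+\;(w+2)^{O(k^4)}\cdot|I|\cdot|P|.
\]
\item For fixed $k$, on any fixed class of bounded expansion, in time
$O(|I|\cdot|P|)$.
\item For fixed $k$ and $\varepsilon>0$, on any fixed nowhere dense class, in time
$O(|I|^{1+\varepsilon}\cdot|P|)$.
\end{compactenum}
If $P$ is only $k$-slim, then (a) holds with $|P|^{2k}$ in place of $|P|$.
\end{theorem}

The proof occupies Sections~\ref{sec:translation} and~\ref{sec:eval}. Before
giving it, we examine what happens when cliques, separators, or holes are
unbounded. The following three reductions use one fixed signature of arity two,
and CFG-Datalog programs of arity two without negation or recursion.

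\paragraph{Large cliques and separators.}
In the \emph{orthogonal vectors} problem, we are given sets
$U,V\subseteq\{0,1\}^d$ of size $N$, and ask whether some $u\in U$ and $v\in V$ have
no common~$1$. SETH implies that it has no $O(N^{2-\varepsilon}d^{O(1)})$ algorithm
for any $\varepsilon>0$~\cite{Wil}.

\begin{proposition}\label{prp:ov}
Evaluating a single rule with a complete rule graph is NP-hard on a fixed instance
with three elements. Moreover, orthogonal vectors reduces in time $O(Nd)$ to
evaluating a program of size $O(d)$, with rule graphs among $K_1$, $K_2$, and
$K_{2,d}$, on an instance of treewidth at most two.
\end{proposition}

\begin{proof}
For the first claim, equip three elements with the inequality relation and the
full binary relation. Express $3$-colorability with the former, and complete the
rule graph with the latter.

For the second, treat $U$ and $V$ as disjoint. Represent each vector $u$ by a
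$\mathrm{Next}$-path $u_1,\dots,u_d$, with $\mathrm{Zero}(u_i)$ whenever $u[i]=0$.
Add two elements $g_U,g_V$. For $u\in U$, add $A(u_1)$, $\mathrm{Own}(u_1,g_U)$, and
$\mathrm{Other}(u_1,g_V)$. For $v\in V$, add $B(v_1)$, $\mathrm{Own}(v_1,g_V)$, and
$\mathrm{Other}(v_1,g_U)$. The Gaifman graph is $K_{2,2N}$ with pendant paths. The
rules, with all indices at most $d$, are
\begin{gather*}
Z_1(x)\leftarrow\mathrm{Zero}(x),\qquad
Z_{i+1}(x)\leftarrow\mathrm{Next}(x,y),Z_i(y),\\
T_i(x,z)\leftarrow\mathrm{Own}(x,z),\qquad
T_i(x,z)\leftarrow\mathrm{Other}(x,z),Z_i(x),\\
\Goal\leftarrow A(x),B(y),T_1(x,z_1),T_1(y,z_1),\dots,T_d(x,z_d),T_d(y,z_d).
\end{gather*}
For $x=u_1$ and $y=v_1$, we can take $z_i=g_U$ iff $v[i]=0$, and $z_i=g_V$ iff
$u[i]=0$. No other value is possible. So the goal is derived iff there is an
orthogonal pair.
\end{proof}

\paragraph{Long cycles.}
A word $R_1\cdots R_\ell$ of binary relation names, with $\ell\geq3$, defines the
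\emph{cycle query}
$\Goal\leftarrow R_1(x_1,x_2),R_2(x_2,x_3),\dots,R_\ell(x_\ell,x_1)$. It holds when
some closed walk spells the word. We give one reduction for instances of bounded
degree and one for instances of bounded treewidth.

\begin{proposition}\label{prp:triangle}
Detecting a triangle in a graph with $e\geq3$ edges and no isolated vertices
reduces, in time $O(e\log e)$, to evaluating a cycle query of size $O(\log e)$ on an
instance of maximum degree at most four.
\end{proposition}

\begin{proof}
Name the vertices by bit strings of a common length $\ell=O(\log e)$. At each vertex
$u$, root two copies of the binary trie of the names of its neighbors, one directed
away from $u$ and one towards $u$. For each ordered pair $(u,v)$ of adjacent
vertices, identify leaf $v$ of the outgoing trie of $u$ with leaf $u$ of the
incoming trie of $v$. Every closed walk visits an original vertex. From there, it
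takes exactly $2\ell$ steps to reach the next original vertex, which can be any
neighbor and nothing else. So a closed walk of length $6\ell$ exists iff there is a
triangle.
\end{proof}

\begin{proposition}\label{prp:clique}
For fixed $t\geq1$, detecting a clique of size $3t$ in a graph with $N$ vertices
reduces, in time $O(N^{t+1})$, to evaluating a cycle query on an instance of
treewidth at most two.
\end{proposition}

\begin{proof}
Let $K$ range over the cliques of size $t$; we may assume that there is one. Let
$\chi_K\in\{0,1\}^N$ be the characteristic word of $K$, and $\Gamma(K)$ the set of
vertices adjacent to all of $K$. We use binary relations
$0,1,\mathsf a,\mathsf b,\mathsf p,\mathsf q$. A \emph{filter} for a vertex set $X$
is a directed path of $N$ steps with fresh internal elements. Each step carries a
$0$-fact, and step $i$ also carries a $1$-fact iff $i\in X$. Thus $\chi_K$ can be read
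along the filter iff $K\subseteq X$.

The instance has two elements $g,g'$ and, for each $K$:
\begin{compactitem}
\item an element $p_K$ with loops labeled $0,1,\mathsf a,\mathsf b,\mathsf p$, and an
element $q_K$ with loops labeled $0,1,\mathsf a,\mathsf b,\mathsf q$;
\item from $p_K$ to $g$, an $\mathsf a$-fact to a fresh element followed by a filter
for $\Gamma(K)$, and from $g$ to $q_K$, a filter for $K$;
\item from $q_K$ to $g'$, a $\mathsf b$-fact to a fresh element followed by a filter
for $\Gamma(K)$, and from $g'$ to $p_K$, a filter for $\Gamma(K)$.
\end{compactitem}
The Gaifman graph consists of internally disjoint paths between $g$ and $g'$, so its
treewidth is at most two. The query is given by the word
\[
\mathsf p\ \prod_K(\mathsf a\,\chi_K\chi_K)\ \ \mathsf q\ \prod_K(\mathsf b\,\chi_K\chi_K).
\]

A closed walk spelling this word starts at some $p_{K_1}$. To read $\mathsf q$, it must
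first leave $p_{K_1}$, on the letter $\mathsf a$ of some clique $K_2$. The next two
filters force $K_2\subseteq\Gamma(K_1)$ and lead to $q_{K_2}$. To return, it must leave
$q_{K_2}$ on the letter $\mathsf b$ of some $K_3$. The next two filters force
$K_3\subseteq\Gamma(K_2)$ and lead to some $p_K$ with $K_3\subseteq\Gamma(K)$. No letter
$\mathsf a$ remains, so the walk stays there and $K=K_1$. Hence $K_1\cup K_2\cup K_3$ is
a clique of size $3t$. Conversely, splitting such a clique into three equal parts
gives a walk of this form.
\end{proof}

\paragraph{A classification.}
The \emph{triangle detection conjecture}~\cite{AV} says that, for some $\delta>0$,
triangles cannot be detected in time $O(e^{1+\delta})$. By the \emph{clique
hypothesis} we mean that, for some $\delta>0$ and infinitely many $t$, cliques of size
$3t$ cannot be detected in time $O(N^{(2+\delta)t})$. Let $\omega$ be the exponent of
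matrix multiplication. If $\omega>2$, this hypothesis follows from the usual
conjecture that time $N^{\omega t-o(1)}$ is needed~\cite{ABV}. If $\omega=2$, it is
false.

Fix the signature of the reductions and an integer $k_0\geq2$. For a class $\calG$ of
graphs, a \emph{$\calG$-program} is a CFG-Datalog program of arity at most $k_0$, with
at most $k_0$ unguarded negated atoms per rule, whose rule graphs belong to $\calG$.

\begin{theorem}\label{thm:class}
Let $\calG$ be closed under induced minors. Exactly one of the following cases
applies to the evaluation of $\calG$-programs.
\begin{compactenum}
\item $\calG$ omits some complete graph, some $K_{2,t}$, and some cycle. Then time
$O(|I|\cdot|P|)$ suffices on every class of bounded expansion.
\item $\calG$ omits some complete graph and some $K_{2,t}$, but contains all cycles.
Then time $O(|I|\cdot|P|^{O(1)})$ suffices on every class of bounded treewidth. Under
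the triangle detection conjecture, it does not suffice on instances of degree at most
four. Under the clique hypothesis, time $O(|I|\cdot|P|)$ does not suffice on instances
of treewidth at most two.
\item $\calG$ contains all complete graphs or all graphs $K_{2,t}$. Then, under SETH,
time $O(|I|^{2-\varepsilon}\cdot|P|^{O(1)})$ does not suffice for any $\varepsilon>0$,
even on instances of treewidth at most two.
\end{compactenum}
\end{theorem}

\begin{proof}
In the first two cases, $\calG$ omits $K_t$ and $K_{2,t}$ for a common $t$. Let $S$ be a
minimal separator of a graph in $\calG$. It contains no clique of size $t$. It contains
no independent set of size $t$ either, since contracting two full components would give
$K_{2,t}$ as an induced minor. By Ramsey's theorem, $|S|<4^t$. So all $\calG$-programs
are $k$-slim for some fixed $k$. If $\calG$ also omits a cycle, it omits all longer
cycles, and the programs are $k$-compact for some fixed $k$. Theorem~\ref{thm:main} gives
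both upper bounds.

The lower bounds of case~2 follow from Propositions~\ref{prp:triangle}
and~\ref{prp:clique}: the excluded algorithms would detect triangles in time
$O(e\log^{O(1)}e)$, and cliques of size $3t$ in time $O(N^{2t+2})$ for every $t$,
respectively. Case~3 follows from Proposition~\ref{prp:ov}, as SETH also implies
$\mathrm P\neq\mathrm{NP}$.
\end{proof}

\section{Translation to Circuits}
\label{sec:translation}

We now translate a single rule to a circuit. We first explain which assignments of
variables the circuit needs to consider.

\paragraph{Layouts.}
All that we use about the instance is the following structure, a version of the
orders that define generalized coloring numbers (see~\cite{NO}).

\begin{definition}
Let $r\geq1$ be an integer or $\infty$. An \emph{$r$-layout} of $I$ of \emph{width}
$c\geq2$ is a linear order $<$ on $\dom(I)$, together with a set $B(a)$ of at most $c$
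elements for each element $a$. The set $B(a)$ must contain $a$, and every $b<a$ that is
joined to $a$ in $G_I$ by a path of length at most $r$ whose internal vertices are all
greater than $a$.
\end{definition}

\begin{lemma}\label{lem:layout}
We can compute:
\begin{compactenum}[(a)]
\item an $\infty$-layout of width $2w+2$ in time $2^{O(w)}|I|$, if $I$ has treewidth $w$;
\item an $r$-layout of width $O(1)$ in time $O(|I|)$, for fixed $r<\infty$ on a fixed
class of bounded expansion;
\item an $r$-layout of width $O(|I|^\delta)$ in time $O(|I|^{1+2\delta})$, for fixed
$r<\infty$ and $\delta>0$ on a fixed nowhere dense class.
\end{compactenum}
\end{lemma}

\begin{proof}
For (a), compute a rooted tree decomposition of width at most $2w+1$ in time
$2^{O(w)}|I|$~\cite{Kor}. Let $B(a)$ be the topmost bag containing $a$, and order the
elements by increasing depth of this bag, breaking ties arbitrarily. Let $T_a$ be the
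subtree rooted at that bag. An element that is at least $a$ and occurs in $T_a$ occurs
only in $T_a$. Hence all vertices of a path from $a$ to $b$ as in the definition occur in
$T_a$. The topmost bag of $b$ is no deeper than the root of $T_a$, so $b\in B(a)$.

For (b) and (c), given an order, let $W_r(a)$ be the set of elements $b$ that are the
minimum of some path of length at most $r$ from $a$ to $b$. We may take $B(a)=W_r(a)$. An
order for which all these sets have size $O(1)$ can be found in linear time on a class of
bounded expansion~\cite[Section~3]{Dvo}. An order for which they have size $O(n^\delta)$
can be found in time $O(n^{1+\delta})$ on a nowhere dense class~\cite{GKS}. If the sets
have size at most $c$, they can be computed from the order in time
$O(rc^2n)$~\cite[Section~3]{Dvo}.
\end{proof}

For the rest of the proof, fix a program $P$, an instance $I$, and an $r$-layout of $I$ of
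width $c$, such that
\begin{equation}\label{eq:setting}
\text{$P$ is $k$-slim and $r=\infty$,\quad or\quad $P$ is $k$-compact and $r\geq k^2$.}
\end{equation}
A tuple, assignment, or ground literal is \emph{local} if it has no elements or all its
elements lie in one set $B(a)$. There are at most $c^{O(k)}|I|$ local tuples of length at
most $2k$. A nonempty clique of $G_I$ lies in $B(a)$ for its greatest element $a$, so all
facts of $P(I)$ are local by~\eqref{eq:clique}.

Fix a rule $\rho$ of $P$ and write $G=G_\rho$. A match of $\rho$ is usually not local, but
the next lemma cuts it into local pieces.

\begin{lemma}\label{lem:local}
Let $h\colon V(G)\to\dom(I)$ map adjacent variables to equal or adjacent elements. Then
$G$ has a minimal triangulation $H$ such that $h|_\Omega$ is local for every maximal
clique $\Omega$ of $H$.
\end{lemma}

\begin{proof}
Choose a linear order $\prec$ on the variables such that $x\prec y$ implies
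$h(x)\leq h(y)$. Let $G^+$ be the elimination graph of this order~\cite{RTL}: two variables
are adjacent if $G$ has a path between them whose internal vertices come after both. Any
two earlier $G^+$-neighbors of a variable are adjacent in $G^+$, as we see by
concatenating paths. So $G^+$ is chordal, and it contains a minimal triangulation $H$ of
$G$.

Let $\Omega$ be a nonempty maximal clique of $H$, let $x$ be its last variable, and put
$a=h(x)$. Consider $y\in\Omega$ with $h(y)\neq a$, so that $h(y)<a$. Take a shortest path
of $G$ from $x$ to $y$ among those whose internal vertices come after $x$. It is induced,
so its length is at most $r$, by Lemma~\ref{lem:short} and~\eqref{eq:setting}. Its image is
a walk from $a$ to $h(y)$, possibly with stationary steps, whose internal elements are at
least $a$. The part that starts at the last visit to $a$ contains a path witnessing
$h(y)\in B(a)$.
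\end{proof}

\paragraph{The circuit of a rule.}
We build a circuit $\calC_\rho$ of AND and OR gates. Its leaves are local ground literals
over the relations of $\rho$, constants $\top$, and \emph{markers} $[z\mapsto a]$ for
variables $z$ and elements $a$. Markers count as true and only record choices.

Below, $K$ ranges over the variable sets of the guarded body literals, $\Omega$ over the
PMCs of $G$, $S$ over $\Delta(\Omega)$, and $C$ over the blocks. The letters
$\alpha,\beta,\gamma$ range over the \emph{local} assignments of $\Omega$, $N(C)$, and $K$,
respectively. Finally, $A$ ranges over the local ground atoms of the relation in the head
$R(\mathbf x)$. The gates are:
\begin{align*}
\glit(K,\gamma)&=\bigwedge\{\gamma(L)\mid L\text{ is a body literal with variable set }K\},\\
\gstep(\Omega,S,\alpha)&=\bigwedge_{z\in\Omega\setminus S}[z\mapsto\alpha(z)]
 \wedge\bigwedge_{K\subseteq\Omega}\glit(K,\alpha|_K)
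 \wedge\bigwedge_{\substack{Y\in\Delta(\Omega)\\ Y\not\subseteq S}}\gsib(C(Y,\Omega),\alpha|_Y),\\
\gin(C,\beta)&=\bigvee\{\gstep(\Omega,S,\alpha)\mid C(S,\Omega)=C,\ \alpha|_S=\beta\},\\
\gsib(C,\beta)&=\bigwedge\{\gin(D,\beta)\mid D\text{ is a sibling of }C\},\\
\gtop(\Omega,\alpha)&=\bigwedge_{z\in\Omega}[z\mapsto\alpha(z)]
 \wedge\bigwedge_{K\subseteq\Omega}\glit(K,\alpha|_K)
 \wedge\bigwedge_{Y\in\Delta(\Omega)}\gsib(C(Y,\Omega),\alpha|_Y),\\
\gout(A)&=\bigvee\{\gtop(\Omega,\alpha)\mid\mathbf x\subseteq\Omega,\ R(\alpha(\mathbf x))=A\}.
\end{align*}
A separator may have many full components $D_1,\dots,D_q$. We therefore compute all prefix
and suffix conjunctions of $\gin(D_1,\beta),\dots,\gin(D_q,\beta)$, and obtain
$\gsib(D_i,\beta)$ from one prefix and one suffix. This takes $O(q)$ gates and wires. We
split all conjunctions so that AND gates have two inputs, padding with fresh leaves $\top$
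where needed.

By Lemma~\ref{lem:blocks}(i), the gate $\gstep(\Omega,S,\alpha)$ uses
$\gin(D,\alpha|_{N(D)})$ exactly once for each component $D$ appearing
in~\eqref{eq:block}. These components are proper subsets of $C(S,\Omega)$, so the circuit
is acyclic. Likewise, $\gtop(\Omega,\alpha)$ uses $\gin(D,\alpha|_{N(D)})$ exactly once for
every component $D$ of $G-\Omega$.

\begin{proposition}\label{prp:build}
Let $s_\rho=|\rho|+\pmc(G_\rho)$. The circuit $\calC_\rho$ has size at most
$c^{O(k^2)}|I|s_\rho$, and can be built in time $f(k)s_\rho+c^{O(k^2)}|I|s_\rho$ for a
computable function $f$.
\end{proposition}

\begin{proof}
There are at most $2^{2k}\pmc(G)$ pairs $(\Omega,S)$, and hence at most that many blocks.
Each $\gstep$ or $\gtop$ gate has $2^{O(k)}$ conjuncts and feeds at most one gate. For each
local tuple, the $\glit$ gates have total size $O(|\rho|)$, and the $\gsib$ gates have total
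size linear in the number of blocks. This gives the size bound.

To build the circuit, apply Proposition~\ref{prp:list}. Use radix sort to group the blocks
by neighborhood, to group the literals by variable set, and to find the sets $K$ among the
subsets of each $\Omega$. Also use it to number the local tuples of length at most $2k$, and
to tabulate for each of them the $k^{O(k)}$ tuples of length at most $2k$ formed from its
entries. Gates can then be addressed by arrays, and each wire is found by table lookup.
\end{proof}

\paragraph{Correctness.}
A \emph{prematch} of $\rho$ in a set of facts $F$ is an assignment of its variables that
satisfies all \emph{guarded} body literals. A \emph{certificate} of a gate over $F$ is a
tree obtained by unfolding the circuit from that gate down to its leaves, keeping both
inputs of each AND gate and one input of each OR gate, such that all literals reached are
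true in $F$. So a gate is true over $F$ iff it has a certificate.

\begin{proposition}\label{prp:correct}
Let $F$ be a set of facts, the elements of each of which form a clique of $G_I$.
\begin{compactenum}[(i)]
\item Every certificate contains at most one marker per variable. A certificate of
$\gout(A)$ contains exactly one marker $[z\mapsto h(z)]$ for each variable $z$, and $h$ is a
prematch with $R(h(\mathbf x))=A$.
\item Every prematch $h$ arises in this way from a certificate of $\gout(R(h(\mathbf x)))$.
\end{compactenum}
\end{proposition}

\begin{proof}
For (i), we prove the following by induction on $|C|$. A certificate of $\gin(C,\beta)$
contains exactly one marker for each variable of $C$ and no other marker, and these markers
extend $\beta$ to an assignment that satisfies all guarded literals with variables in
$N[C]$.

The certificate selects some $\gstep(\Omega,S,\alpha)$ with $C=C(S,\Omega)$ and
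$\alpha|_S=\beta$. It marks $\Omega\setminus S$ according to $\alpha$, and by induction it
marks each component $D$ in~\eqref{eq:block}. These sets partition $C$, and the resulting
assignment agrees with $\alpha$ on $\Omega$. A clique within $N[C]$ either lies in $\Omega$,
or meets one of these components $D$ and lies in $N[D]$. Literals on this clique are
checked by a $\glit$ gate in the first case, and hold by induction in the second.

The same argument applies to $\gtop(\Omega,\alpha)$, since $\Omega$ and the components of
$G-\Omega$ partition $V(G)$. This gives the claim on $\gout(A)$. Every other gate is a
conjunction of literals, constants, markers, and $\gin$ gates, where the marked variables
and the blocks are pairwise disjoint. So no certificate marks a variable twice.

For (ii), the assumption on $F$ lets us apply Lemma~\ref{lem:local} to $h$; let $H$ be the
resulting triangulation. We claim that, for each maximal clique $\Omega$ of $H$ and each
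$S\in\Delta(\Omega)$, the gate $\gin(C(S,\Omega),h|_S)$ has a certificate whose markers agree
with $h$. We use induction on $|C(S,\Omega)|$ and select $\gstep(\Omega,S,h|_\Omega)$, which
exists because $h|_\Omega$ is local. Its literals are true. By Lemma~\ref{lem:blocks}(ii),
each component that it uses is a smaller block defined by a maximal clique of the same
graph $H$, so the induction hypothesis applies.

Finally, the head variables form a clique of $G$, so they lie in a maximal clique $\Omega$
of $H$. The claim and Lemma~\ref{lem:blocks}(ii) give the required certificate of
$\gtop(\Omega,h|_\Omega)$.
\end{proof}

\section{Provenance and Evaluation}
\label{sec:eval}

It remains to connect the circuits of the different rules. We keep
assumption~\eqref{eq:setting} and write $s=\sum_\rho s_\rho$. Both constructions of this
section will run in time
\begin{equation}\label{eq:time}
f(k)\cdot s+c^{O(k^4)}\cdot|I|\cdot s.
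\end{equation}
This yields all bounds of Theorem~\ref{thm:main}. Indeed, Proposition~\ref{prp:count} gives
$s\leq k^{O(k^3)}|P|$ for compact programs and $s=O(|P|^{2k})$ for slim programs, and
$k^{O(k^3)}\leq c^{O(k^4)}$. We obtain the layout from the corresponding part of
Lemma~\ref{lem:layout}. In parts (b) and (c) we take $r=k^2$, and in part (c) we take
$\delta$ to be a sufficiently small multiple of $\varepsilon/k^4$.

\subsection{Cycluits for Guarded Negation}

The \emph{provenance} of $P$ on $I$ is the Boolean function that tells, for each
$I'\subseteq I$, whether $I'\models P$. A \emph{stratified cycluit} is a Boolean circuit that
may have cycles, none of which passes through a NOT gate. It is interpreted by least
fixpoints, stratum by stratum, and can be evaluated in linear time~\cite{ABMS}.

\begin{theorem}\label{thm:prov}
If all negated atoms of $P$ are guarded, then under the hypotheses and within the time
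bounds of Theorem~\ref{thm:main} we can build a stratified cycluit for the provenance of $P$
on~$I$.
\end{theorem}

\begin{proof}
Subinstances may have smaller domains. We therefore define a fresh relation by the rules
$\mathrm{Adom}(x_i)\leftarrow R(x_1,\dots,x_j)$, for all $R\in\sigma$ and all positions $i$,
and add $\mathrm{Adom}(z)$ to each original rule for each of its variables $z$. This
preserves the query and our hypotheses, and increases $s$ by a constant factor.

Create a gate for every local ground atom. For a relation of $\sigma$, it is an input gate
if the atom is in $I$, and is false otherwise. For any other relation, the gate of $A$ is the
OR of the gates $\gout(A)$ of all rules defining that relation. In each $\calC_\rho$, replace
markers by $\top$, positive leaves by atom gates, and negative leaves by negations of atom
gates. The output is the gate of $\Goal$. No cycle contains a negation, because $P$ is
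stratified. The time is within~\eqref{eq:time} by Proposition~\ref{prp:build}.

Fix $I'\subseteq I$, and suppose that the atom gates of the lower strata have the right
values. As all literals are guarded, prematches are matches. By~\eqref{eq:clique} and
Proposition~\ref{prp:correct}, on each stage of the fixpoint computation of $P(I')$, the
circuits of the current stratum output exactly the immediate consequences of its rules.
Hence the two least fixpoints agree, and we conclude by induction on the strata.
\end{proof}

\subsection{Evaluation with Unguarded Negation}

An unguarded negated atom may involve variables that are far apart in the rule graph, so no
single gate can check it. Instead, we attach vectors to the markers in such a way that all
these atoms can be checked by one linear test at the output. We write $\odot$ for the
coordinatewise product, whose unit is the all-ones vector $\mathbf 1$, and $\Sigma(v)$ for the
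sum of the coordinates of $v$.

\begin{lemma}\label{lem:vectors}
Let $\rho$ be a rule, and suppose that the facts of $P(I)$ over the relations negated in
$\rho$ are known. In time $c^{O(k^4)}|I||\rho|$, we can compute $M\leq c^{O(k^4)}$ and vectors
$v_{z,a}\in\mathbb Z^M$, for all variables $z$ and elements $a$, such that an assignment $h$
satisfies all unguarded negated atoms of $\rho$ iff
\[
\Sigma\Bigl(\bigodot_z v_{z,h(z)}\Bigr)\neq0.
\]
Any product of these vectors over distinct variables has entries of $c^{O(k)}\log(n+2)$ bits.
\end{lemma}

\begin{proof}
Recall that elements are integers. For a relation $T$ of arity $j$ that occurs in an unguarded
negated atom, and for an element $a$, let $T_a$ be the set of tuples $\mathbf b$ such that
$T(\mathbf b)\in P(I)$ and $a$ is the greatest element of $\mathbf b$ in the layout.
By~\eqref{eq:clique}, $T_a\subseteq B(a)^j$, so $|T_a|\leq c^k$. The polynomial
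\[
p_{T,a}(X_1,\dots,X_j)=\prod_{\mathbf b\in T_a}\ \sum_{i=1}^j(X_i-b_i)^2
\]
has degree at most $2c^k$, and its integer zeros are exactly the tuples of $T_a$. Define
\[
\Phi(h)=\prod_{\neg T(y_1,\dots,y_j)}\ \prod_{t=1}^j
p_{T,h(y_t)}\bigl(h(y_1),\dots,h(y_j)\bigr),
\]
where the outer product is over the unguarded negated atoms of $\rho$. Then $\Phi(h)=0$ iff $h$
violates one of them.

There are at most $k^2$ factors. Expand each of them over all exponent vectors
$\mathbf e\in\{0,\dots,2c^k\}^j$. The term for $\mathbf e$ is a coefficient, which depends only
on $h(y_t)$, times the powers $h(y_i)^{e_i}$. Multiplying out writes $\Phi(h)$ as a sum of
$M\leq(2c^k+1)^{k^3}$ terms. Each term is a product of numbers that each depend on the value of
a single variable. Let coordinate $\mu$ of $v_{z,a}$ be the product of the numbers in term $\mu$
that belong to $z$, evaluated at $h(z)=a$; an empty product is $1$. Then
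$\Phi(h)=\Sigma(\bigodot_z v_{z,h(z)})$.

A term contains at most $k^2$ coefficients and $k^3$ powers, each of $c^{O(k)}\log(n+2)$ bits.
This gives the bound on the entries. They occupy $c^{O(k)}$ machine words, so direct expansion
meets the time bound.
\end{proof}

We are ready to prove the main result. The \emph{weight} of a certificate is the $\odot$-product
of the vectors $v_{z,a}$ over its markers $[z\mapsto a]$. A gate may have very many certificates,
but it is enough to keep a basis of the span of their weights.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a stratification in linear time, and build all circuits $\calC_\rho$. We maintain a set
$F$ of facts, initially $I$, in a table indexed by the local ground atoms. Each atom points to
the leaves that it labels. We process the strata in order, assuming that $F$ is complete for the
lower ones.

For each rule of the current stratum, compute the vectors of Lemma~\ref{lem:vectors}. Each gate
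$g$ of its circuit keeps a list $\Lambda(g)$, initially empty. When a vector is \emph{offered} to
$g$, it is appended to $\Lambda(g)$ iff it lies outside the rational span of $\Lambda(g)$. We
begin by offering $v_{z,a}$ to each marker $[z\mapsto a]$, and $\mathbf 1$ to each leaf $\top$ and
each literal leaf that is true in $F$. Whenever a vector $v$ is appended to $\Lambda(g)$:
\begin{compactitem}
\item we offer $v$ to each OR gate fed by $g$;
\item for each AND gate with inputs $g$ and $g'$, we offer it $v\odot v'$ for all
$v'\in\Lambda(g')$;
\item if $g=\gout(A)$, $\Sigma(v)\neq0$, and $A\notin F$, we add $A$ to $F$ and offer $\mathbf 1$ to
all leaves labeled $A$ in the circuits of this stratum.
\end{compactitem}
Offers wait in a queue, and the stratum is finished when the queue is empty. Negative literals
concern lower strata, so their values do not change meanwhile.

\emph{Soundness.}
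By induction on the steps, each vector of $\Lambda(g)$ is the weight of a certificate of $g$ over
the current $F$, and $F\subseteq P(I)$. Indeed, suppose that $A$ is added because of $v$. By
Proposition~\ref{prp:correct}(i), we have $v=\bigodot_z v_{z,h(z)}$ for a prematch $h$ that maps
the head to $A$. Since $\Sigma(v)\neq0$, Lemma~\ref{lem:vectors} shows that $h$ is a match.

\emph{Completeness.}
When the queue is empty, the weight of every certificate of a gate $g$ over $F$ lies in the span
of $\Lambda(g)$. This follows by induction on the acyclic circuit. It is immediate for leaves and
OR gates. For an AND gate, all products of listed vectors of its two inputs have been offered,
and $\odot$ is bilinear.

Now let $h$ be a match in $F$ of a rule of the stratum, mapping the head to $A$. By
Proposition~\ref{prp:correct}(ii) and Lemma~\ref{lem:vectors}, the gate $\gout(A)$ has a
certificate whose weight has a nonzero sum. As $\Sigma$ is linear, some vector of
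$\Lambda(\gout(A))$ has a nonzero sum, so $A\in F$. Hence $F$ is closed under the rules of the
stratum. Together with soundness, this shows that we have computed its least fixpoint.

\emph{Running time.}
Each list has at most $M$ vectors, so each wire causes at most $M^2$ offers. By
Proposition~\ref{prp:correct}(i) and Lemma~\ref{lem:vectors}, the entries of all offered vectors
occupy $c^{O(k)}$ words. We handle an offer by fraction-free Gaussian elimination~\cite{Bar}. This
takes $O(M^3)$ arithmetic operations on integers of $M^{O(1)}c^{O(k)}$ words, and hence time
$c^{O(k^4)}$. Each circuit is processed in only one stratum. By Proposition~\ref{prp:build}, the
total time is within~\eqref{eq:time}, which proves the theorem.
\end{proof}

\section{Conclusion}

For CFG-Datalog of bounded arity with boundedly many unguarded negations per rule, bilinear
evaluation needs neither small rules nor instances of bounded treewidth. It is enough that the rule
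graphs have small cliques, minimal separators, and holes, and that the instances come from a class
of bounded expansion. For classes of rule graphs closed under induced minors, each of the three
conditions is necessary, under the hypotheses of Theorem~\ref{thm:class}.

Several questions remain. Our provenance construction needs guarded negation, whereas that
of~\cite{ABMS} allows unguarded negation for small rules on instances of bounded treewidth. We do not
know whether cycluits of bilinear size exist for all compact programs. The factor $f(k)$ in our
preprocessing comes from a general theorem on monadic second-order logic, and a direct algorithm for
listing PMCs may reduce it. Last, our classification is by rule graphs. Classifying arbitrary
families of programs, where a large rule may be equivalent to a simpler one, remains open.

\end{document}
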